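\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{On the Higher-Order Terms That Make\\ Critical Points Hard to Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

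\begin{abstract}
We determine which higher-order terms make the critical points of a polynomial hard to compute. Fix a polynomial $f$ of constant degree in $n$ variables, and consider the polynomials $f+q$ with $q$ quadratic. Let $\rho$ be the least number of quadratics in terms of which $f$ can be written as a polynomial. We first show that critical points of $f+q$ can be approximated in time $n^{\mathrm{poly}(\rho)}$ times a polynomial in the input size, without being given these quadratics. We then prove a converse that holds for \emph{every} $f$: satisfiability of formulas of size $\rho^{\Omega(1)}$ reduces in deterministic polynomial time to finding an approximate critical point of $f+q$ in a ball. The problem is thus NP-hard whenever $\rho\geq n^{\Omega(1)}$, which is the case for almost all $f$. It is solvable in quasi-polynomial time when $\rho$ is polylogarithmic and, under the Exponential Time Hypothesis, is not when $\rho$ is superpolylogarithmic. The main tool is a polynomial-time algorithm that, given any cubic form of large slice rank, finds a real linear substitution turning it into any prescribed cubic form in polynomially fewer variables. Overall, up to a polynomial loss in $\rho$, being a function of few quadratics is the only property of the higher-order terms that makes critical points easy to find.
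\end{abstract}

\section{Introduction}

The \emph{critical points} of a differentiable function are the zeros of its gradient, and most algorithms for nonconvex optimization aim to approximate one of them. For a quadratic, this amounts to linear algebra. One degree higher, the picture changes. \citet{AZ} showed that it is NP-hard to decide whether a cubic polynomial has a critical point. \citet{AH} recently showed that even very coarse approximations are NP-hard to find, and that they can take exponentially many bits to write down.

The difficulty must therefore come from the terms of degree three and higher. In the known reductions, these terms are designed for the purpose. The hard cubics of \citet{AH}, for example, are linear in most of their variables, and their cubic terms list the non-edges of a graph. In many models, by contrast, the higher-order terms are fixed in advance, as with a regularizer or an interaction potential, and the data enter only through the linear and quadratic terms. One might hope that a typical higher-order part, or a well-chosen one, escapes hardness. Some do: quadratic perturbations of $\|x\|^4$ or of $x_1\|x\|^2$ are easy, because these polynomials are functions of a few quadratics.

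This raises a natural question, which we have not found in the literature: \emph{for which polynomials $f$ can one efficiently approximate critical points of $f+q$ for all quadratics $q$?} We show that there are essentially no examples other than the functions of a few quadratics.

\subsection{Outline, contributions, and related work}

Section~\ref{sec:prelim} defines the \emph{quadratic rank} $\rho(f)$, the least number of quadratics needed to express $f$. Section~\ref{sec:easy} treats small quadratic rank. Theorem~\ref{thm:easy} gives an algorithm for critical points whose running time is exponential only in a power of $\rho(f)$. It rests on Proposition~\ref{prop:alt}, which in polynomial time either writes $f$ in terms of few quadratics or finds a point at which the third derivative of $f$ has large slice rank.

Section~\ref{sec:hard} contains our main results. Theorem~\ref{thm:univ} shows how to restrict any cubic form of large slice rank to any prescribed smaller cubic form, over the reals and in polynomial time. Theorem~\ref{thm:hard} uses it to encode a formula of size $\rho(f)^{\Omega(1)}$ in the quadratic $q$ alone, for an arbitrary $f$. Corollary~\ref{cor:dich} states the resulting classification. These hardness results concern critical points in a ball, and Remark~\ref{rem:ball} shows that this is unavoidable. Theorem~\ref{thm:noball} removes the ball at the cost of one new variable and one added product of a linear form and a quadratic.

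The closest earlier hardness results are those of \citet{AZ} and \citet{AH}, which concern particular higher-order parts built by the reductions. The completeness results of \citet{HZ} for functions given by Turing machines, and of \citet{FGHS} for constrained quadratic programs, are also statements about the worst function in a class. Our theorem is closer in spirit to results showing that every graph of large treewidth supports hard constraint satisfaction problems \citep{Marx}. On the algorithmic side, the tractability of systems built from few quadratics is due to \citet{Barvinok} and \citet{GP}. Theorem~\ref{thm:easy} adds only that the quadratics can be found. Theorem~\ref{thm:hard} can be read as a converse to their work.

We also draw on the theory of ranks of polynomials. The identity behind Lemma~\ref{lem:step} comes from the shifting argument of \citet{Draisma} and \citet{BDE}. We make it algorithmic by a greedy rank increment like that of \citet{BJP}. Related decompositions of polynomials appear in \citep{HS,BHT,MW}. It is known in several settings that forms of high rank specialize to all small forms \citep{DES,BDE,KZ}. Such existence statements do not suffice for a reduction, which must compute a real substitution with polynomially many bits. That is the contribution of Theorem~\ref{thm:univ}. Its first step is modeled on tensor scaling \citep{BGOWW} and on the analytic description of the $G$-stable rank by \citet{Derksen}.

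\section{Preliminaries}\label{sec:prelim}

We fix an integer $d\geq3$. The polynomials $f$ and $p$ always have degree at most $d$, and implied constants may depend on $d$. A \emph{quadratic} is a polynomial of degree at most two, and a \emph{form} is a homogeneous polynomial. We work in the Turing model. Polynomials are given by the full list of their rational coefficients, $\mathcal L$ denotes the bit size of the input, and all algorithms are deterministic.

We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix, or array, $\|\cdot\|_{\op}$ for the operator norm, and $B(x,r)$ for a closed ball. Following \citet{AH}, a point $x$ is an \emph{$\epsilon$-approximate critical point} of $p$ if $\|\nabla p(x)\|\leq\epsilon$, and an \emph{$\epsilon$-near critical point} if it lies within distance $\epsilon$ of a critical point.

We identify a cubic form $T$ with the symmetric trilinear form satisfying $T(y,y,y)=T(y)$, and with its array of entries. Thus $T(u,v,\cdot)$ is a vector and $T(u,\cdot,\cdot)$ is a symmetric matrix. For a matrix $A$, we let $T\circ A$ be the cubic form $y\mapsto T(Ay)$. We write $T_{f,x}$ for the cubic part of the polynomial $y\mapsto f(x+y)$.

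\begin{definition}[Quadratic rank]
The \emph{quadratic rank} $\rho(f)$ is the least $s$ such that $f=\Phi(g_1,\ldots,g_s)$ for some real polynomial $\Phi$ and real quadratics $g_1,\ldots,g_s$.
\end{definition}

\begin{definition}[Slice rank]
The \emph{slice rank} $\sr(T)$ of a cubic form on $\R^n$ is the least codimension of a subspace of $\R^n$ on which $T$ vanishes.
\end{definition}

\begin{definition}[Free tuple]
An $m$-tuple $z_1,\ldots,z_m\in\R^n$ is \emph{free} for a cubic form $T$ if the $m(m+1)/2$ vectors $T(z_a,z_b,\cdot)$, $a\leq b$, are linearly independent.
\end{definition}

Clearly $\rho(f)\leq n$, and adding a quadratic changes $\rho$ by at most one. Slice rank is subadditive, as one sees by intersecting subspaces. A free tuple is linearly independent. Freeness says that $T$ induces an injective map on the symmetric square of the span of the tuple, so any linearly independent tuple in this span is also free.

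\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item For every $f$ and $x$, we have $\sr(T_{f,x})\leq\rho(f)$.
\item If $T$ has a free $m$-tuple, then $\sr(T)\geq m/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $f=\Phi(g_1,\ldots,g_s)$. On the subspace orthogonal to all $\nabla g_i(x)$, each function $y\mapsto g_i(x+y)$ is even. Hence so is $y\mapsto f(x+y)$, and its cubic part vanishes there.

For (ii), let $T$ vanish on a subspace $W$ of codimension $s$. The intersection of $W$ with the span of the tuple contains at least $m-s$ independent vectors $z'_a$, which form a free tuple. The vectors $T(z'_a,z'_a,\cdot)$ are then independent and lie in $W^\perp$. Thus $m-s\leq s$.
\end{proof}

\begin{remark}\label{rem:generic}
Almost all polynomials of degree $j\geq 3$ have $\rho(f)\geq n/2$. Indeed, suppose $f=\Phi(g_1,\ldots,g_s)$ with $2s<n$. The $2s$ linear and quadratic parts of the $g_i$ have a common zero in $\mathbb C^n\setminus\{0\}$. The leading form of $f$ is a linear combination of products of at least two of these parts, so its gradient vanishes at that point. Thus $\rho(f)\geq n/2$ whenever the leading form has nonzero discriminant.
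\end{remark}

\section{Computing Critical Points When the Quadratic Rank Is Small}\label{sec:easy}

In this section, we prove the following upper bound. The algorithm receives only the coefficients of the polynomial.

\begin{theorem}\label{thm:easy}
There is an algorithm that takes as input an $n$-variate polynomial $p$, a rational $\epsilon>0$, and a set $\Omega$ that is either $\R^n$ or a ball with rational center and radius, runs in time $\mathcal L^{O(1)}(2n)^{(\rho(p)+2)^{O(1)}}$, and
\begin{enumerate}[(i)]
\item decides whether $p$ has a critical point in $\Omega$,
\item if so, returns a rational $\epsilon$-approximate critical point within distance $\epsilon$ of a critical point in $\Omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
The running time also bounds the size of the output. Hence approximate critical points can require exponentially many bits, as in \citep[Section~3]{AH}, only when the quadratic rank is polynomially large.
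\end{remark}

The proof relies on the following alternative, whose first branch will drive the hardness results.

\begin{proposition}\label{prop:alt}
There are a constant $K_0=K_0(d)$ and an algorithm that, given $f$ and an integer $m\geq1$, runs in time polynomial in $\mathcal L$ and $m$ and returns one of the following:
\begin{enumerate}[(a)]
\item a rational point $x_0$ and a rational free $m$-tuple for $T_{f,x_0}$;
\item rational forms $g_1,\ldots,g_s$ of degree one or two, with $s\leq(2m)^{K_0}$ and $f\in\Q[g_1,\ldots,g_s]$.
\end{enumerate}
\end{proposition}

Together with Lemma~\ref{lem:basic}, this shows that $\rho(f)$ and $\max_x\sr(T_{f,x})$ are polynomially related. We first prove a lemma that lowers the degree of a single form.

\begin{lemma}\label{lem:step}
Let $h$ be a rational form of degree $j\in\{3,\ldots,d\}$ and let $m\geq1$. In time polynomial in the size of $h$ and in $m$, one can compute at most $3m^2$ integer vectors, among them $x,z_1,\ldots,z_m$, and identify one of the following statements as true:
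\begin{enumerate}[(a)]
\item $z_1,\ldots,z_m$ is free for $T_{h,x}$;
\item $h$ is a polynomial, with rational coefficients, in its iterated directional derivatives of orders $1,\ldots,j-1$ along these vectors.
\end{enumerate}
If $j=3$ and $\sr(h)>9m^4$, then the outcome is (a).
\end{lemma}

\begin{proof}
Let $D=m(m+1)/2$ and $M=1+m+D\leq3m^2$. Let $\tilde h$ be the symmetric $j$-linear form with $\tilde h(y,\ldots,y)=h(y)$. For an $M$-tuple of vectors $v=(x,z_1,\ldots,z_m,w_1,\ldots,w_D)$, define the $D\times D$ matrix
\[
\mathsf B(v)_{(a,b),c}=\tilde h(x,\ldots,x,z_a,z_b,w_c),\qquad a\leq b.
\]
Its entries are a fixed nonzero multiple of $T_{h,x}(z_a,z_b,w_c)$. So (a) holds if $\mathsf B(v)$ is nonsingular.

For $\gamma=(\xi,\alpha_1,\ldots,\alpha_m,\beta_1,\ldots,\beta_D)\in\R^M$ and $y\in\R^n$, let $v+t\gamma y$ denote the tuple whose $i$-th vector is $v_i+t\gamma_iy$. By multilinearity,
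\[
\mathsf B(v+t\gamma y)=\mathsf B(v)+\sum_{i=1}^jt^i\,\mathsf B_i(\gamma,y),
\]
where the entries of $\mathsf B_i$ are homogeneous of degree $i$ in $\gamma$ and of degree $i$ in $y$. For $i<j$ and fixed rational $\gamma$, these entries are rational linear combinations of derivatives of $h$ of order $j-i$ along the vectors of $v$, evaluated at $y$. For $i=j$, we have
\begin{equation}\label{eq:top}
\mathsf B_j(\gamma,y)_{(a,b),c}=\xi^{j-3}\alpha_a\alpha_b\beta_c\,h(y).
\end{equation}

Let $\Gamma_N$ be the set of nonnegative integer vectors in $\R^N$ whose entries sum to $j$. It has at most $N^j$ elements. By Lagrange interpolation on the simplex, a form of degree $j$ that vanishes on $\Gamma_N$ is zero. The algorithm starts from $v=0$. As long as some $\gamma\in\Gamma_M$, $y\in\Gamma_n$, and $t\in\{0,\ldots,jD\}$ make the rank of $\mathsf B(v+t\gamma y)$ exceed that of $\mathsf B(v)$, it replaces $v$ by $v+t\gamma y$. There are at most $D$ updates, and each adds integers of magnitude at most $j^3D$ to the entries of $v$. The running time is therefore polynomial.

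Suppose that the final rank $r$ is less than $D$. We show that (b) holds. Take a nonsingular $r\times r$ submatrix of $\mathsf B(v)$ (empty if $r=0$), add one row and one column, and let $\Delta$ be the corresponding minor. For $(\gamma,y)\in\Gamma_M\times\Gamma_n$, the polynomial $t\mapsto\Delta(\mathsf B(v+t\gamma y))$ has degree at most $jD$ and has $jD+1$ roots, so it is zero. Its coefficient of $t^j$ is homogeneous of degree $j$ in each of $\gamma$ and $y$, and hence vanishes for all $\gamma$ and $y$. By \eqref{eq:top}, this identity reads
\begin{equation}\label{eq:shift}
\Big(\xi^{j-3}\sum \mathrm{cof}_{(a,b),c}\,\alpha_a\alpha_b\beta_c\Big)h(y)+\Psi\big(\mathsf B_1(\gamma,y),\ldots,\mathsf B_{j-1}(\gamma,y)\big)=0.
\end{equation}
Here the sum runs over the positions in the minor, $\mathrm{cof}$ denotes their cofactors at $\mathsf B(v)$, and $\Psi$ is a polynomial with rational coefficients. The monomials $\alpha_a\alpha_b\beta_c$ are distinct, and at least one cofactor is nonzero. So the factor multiplying $h(y)$ is nonzero for some rational $\gamma$, and \eqref{eq:shift} gives (b).

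Finally, if $j=3$ and (b) holds, then $h$ is a polynomial in some quadratic forms and at most $M^2$ linear forms. On the common kernel of these linear forms, $h$ is both even and odd. Thus $\sr(h)\leq M^2\leq9m^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alt}.]
Let $m'=18(d+1)^dm^4+1$, and let $f_j$ be the homogeneous part of $f$ of degree $j$. Apply Lemma~\ref{lem:step} with parameter $m'$ to each $f_j$ with $j\geq3$. Whenever the outcome is (b), apply the lemma again to each of the resulting derivatives that has degree at least three. The recursion has depth less than $d$, and each call produces at most $d(3m'^2)^d$ derivatives. If every outcome is (b), then $f_1$, $f_2$, and the derivatives of degree one or two form the list required in (b).

Otherwise, for some $h=\partial_{u_1}\cdots\partial_{u_i}f_j$ with $i\leq j-3$, we obtain a point $x$ and a free $m'$-tuple for $T_{h,x}$. By Lemma~\ref{lem:basic}, $\sr(T_{h,x})>9(d+1)^dm^4$. Put $x(t)=t_0x+t_1u_1+\cdots+t_iu_i$. Then $T_{h,x}$ is the coefficient of $t_0^{j-3-i}t_1\cdots t_i$ in the polynomial map $t\mapsto T_{f,x(t)}$; only $f_j$ contributes, since this monomial has degree $j-3$. By interpolation, $T_{h,x}$ is a linear combination of the at most $(d+1)^d$ forms $T_{f,x(t)}$ with $t\in\{0,\ldots,d\}^{i+1}$. By subadditivity, one of them has slice rank greater than $9m^4$. Running Lemma~\ref{lem:step} with parameter $m$ on each of them therefore yields (a).
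\end{proof}

We use the following result of \citet[Theorem~1.2]{GP}. Let $Q_1,\ldots,Q_k$ be quadratics in $n$ variables and let $\Theta$ be a $k$-variate polynomial of degree at most $e$, all with integer coefficients. Then a finite set meeting every connected component of the real zero set of $\Theta(Q_1,\ldots,Q_k)$ can be computed with $(en)^{O(k)}$ arithmetic operations, on integers whose bit size is at most $(en)^{O(k)}$ times that of the input. The points are given by real univariate representations of degree $(en)^{O(k)}$.

\begin{proof}[Proof of Theorem~\ref{thm:easy}.]
Run Proposition~\ref{prop:alt} on $p$ for $m=1,2,\ldots$ until the outcome is (b). By Lemma~\ref{lem:basic}, this happens for some $m\leq2\rho(p)+1$. We obtain forms $g=(g_1,\ldots,g_s)$ with $s\leq(4\rho(p)+2)^{K_0}$ and $p=\Phi(g)$ for some $\Phi$. Since the $g_i$ are homogeneous, $\Phi$ can be taken of degree at most $d$, and we find it by solving a linear system. Now
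\[
\|\nabla p\|^2=\sum_{i,j=1}^s\partial_i\Phi(g)\,\partial_j\Phi(g)\,\nabla g_i^T\nabla g_j
\]
is a polynomial of degree at most $2d$ in the $s+s^2$ quadratics $g_i$ and $\nabla g_i^T\nabla g_j$. If $\Omega=B(x_0,r)$, we add $(\|x-x_0\|^2+u^2-r^2)^2$ to it, where $u$ is a new variable. After clearing denominators, the result quoted above decides (i) and returns a representation of a critical point in $\Omega$ if there is one.

By standard root isolation \citep[Chapter~10]{BPR}, this point has norm at most exponential in a polynomial of the size of its representation, and it can be approximated in time polynomial in that size and the number of digits required. The norm bound gives a Lipschitz constant for $\nabla p$ near the point, and (ii) follows.
\end{proof}

\section{Computational Complexity When the Quadratic Rank Is Large}\label{sec:hard}

We now show that every polynomial of large quadratic rank is hard. By Proposition~\ref{prop:alt}, such a polynomial looks, near some point and up to a quadratic, like a cubic form with a long free tuple. A quadratic penalty can confine the nearby critical points to a small neighborhood of any affine subspace through that point. It therefore suffices to find a subspace on which the cubic form is one that we know to be hard.

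\subsection{Restricting a cubic form to a prescribed one}

\begin{theorem}\label{thm:univ}
There is an absolute integer constant $K_1$ with the following property. Let $T$ be a rational cubic form on $\R^n$, given with a rational free $m$-tuple, and let $C$ be a rational cubic form on $\R^k$, where $m\geq K_1k^8$. Then
\begin{enumerate}[(i)]
\item $C=T\circ V^*$ for some $V^*\in\R^{n\times k}$,
\item one can compute in polynomial time a number $\kappa$ such that, given any rational $\eta>0$, one can compute in polynomial time a matrix $V\in\Q^{n\times k}$ with $\|V\|\leq\kappa$ and $\|T\circ V-C\|\leq\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (ii), $\eta$ is written in binary and $\kappa$ does not depend on it. By Lemma~\ref{lem:step}, the free tuple can be found in polynomial time whenever $\sr(T)>9K_1^4k^{32}$.
\end{remark}

The equation $T\circ V=C$ is a system of real cubic equations that may be very badly conditioned. We first change coordinates, then choose a starting point at which the system is nearly linear, and finally solve it by a contraction. Call a cubic form $S$ \emph{balanced} if
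\[
\|S(u,\cdot,\cdot)\|\leq\|u\|\ \text{ for all }u,\qquad\text{and}\qquad \tau(S):=\sum_{i=1}^nS(e_i,e_i,\cdot)\ \text{ has norm at most }1.
\]
The vector $\tau(S)$ does not depend on the orthonormal basis $e_1,\ldots,e_n$. Let $G_S=\sum_iS(e_i,\cdot,\cdot)^2$. Then $u^TG_Su=\|S(u,\cdot,\cdot)\|^2$ and $\tr G_S=\|S\|^2$, and the first condition says that $G_S\preceq I$.

\begin{lemma}\label{lem:scale}
Given a rational cubic form $T$ and a rational free $m$-tuple, one can compute in polynomial time a rational matrix $A$ such that $S=T\circ A$ is balanced and $\|S\|^2\geq m/40-3$.
\end{lemma}

\begin{proof}
Start with $A=I$, and let $S=T\circ A$ throughout. As long as $\lambda_{\max}(G_S)>20\|S\|^2/m$, round an approximate leading eigenvector of $G_S$ to obtain a nonzero integer vector $u$, with entries of magnitude $O(n)$, such that $u^TG_Su\geq10\|S\|^2\|u\|^2/m$. Then replace $A$ by $A\Sigma$, where
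\[
\Sigma=I-\frac{uu^T}{2\|u\|^2}.
\]
In an orthonormal basis beginning with $u/\|u\|$, this update increases no entry of $S$ in magnitude, and it at least halves those whose first index is $1$. Hence
\begin{equation}\label{eq:decay}
\|S\circ\Sigma\|^2\leq\|S\|^2-\frac34\cdot\frac{u^TG_Su}{\|u\|^2}\leq e^{-15/(2m)}\|S\|^2.
\end{equation}

We bound the number of updates. Let $Z$ be the matrix whose columns are the free tuple, and let $D=m(m+1)/2$. There is a matrix $W$ whose columns are $D$ coordinate vectors such that $\Delta=\det[T(z_a,z_b,w_c)]_{(a\leq b),c}$ is nonzero. This rational number has polynomial size. After $s$ updates, write $A^{-1}Z=Z'U_1$ and $A^{-1}W=W'U_2$, where $Z'$ and $W'$ have orthonormal columns and $U_1,U_2$ are square. Each $\Sigma^{-1}$ has singular values $2,1,\ldots,1$, so it at most doubles the volume of a parallelepiped of any dimension. Thus $|\det U_1|\leq2^s\vol(Z)$ and $|\det U_2|\leq2^s$, where $\vol(Z)=\det(Z^TZ)^{1/2}$. The symmetric square of $U_1$ has determinant $(\det U_1)^{m+1}$, so
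\[
|\Delta|=|\det U_1|^{m+1}\,|\det U_2|\,\big|\det[S(z'_a,z'_b,w'_c)]\big|\leq2^{s(m+2)}\vol(Z)^{m+1}\|S\|^D.
\]
By \eqref{eq:decay}, $\|S\|^D\leq e^{-15s(m+1)/8}\|T\|^D$. Since $2^{m+2}e^{-15(m+1)/8}\leq\frac12$, we obtain
\[
2^s\leq\vol(Z)^{m+1}\|T\|^D/|\Delta|.
\]
So the number of updates is polynomial. Each $\Sigma$ is an integer matrix divided by an integer, all with $O(\log n)$ bits, so $A$ has polynomial size.

When the loop ends, multiply $A$ by a rational scalar so that $m/40\leq\|S\|^2\leq m/20$. Then $G_S\preceq I$. If $\tau(S)=0$, we are done. Otherwise, let $\hat\tau=\tau(S)/\|\tau(S)\|$ and replace $A$ by $A\Pi$, where $\Pi=I-\hat\tau\hat\tau^T$ is rational. This preserves the inequality $G_S\preceq I$ and decreases $\|S\|^2$ by at most $3\|S(\hat\tau,\cdot,\cdot)\|^2\leq3$. Moreover,
\[
\tau(S\circ\Pi)=\Pi\big(\tau(S)-S(\hat\tau,\hat\tau,\cdot)\big)=-\Pi S(\hat\tau,\hat\tau,\cdot)
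\]
has norm at most $1$.
\end{proof}

Our next lemma provides the starting point.

\begin{lemma}\label{lem:frame}
There is an absolute constant $K_2$ with the following property. Given a balanced rational cubic form $S$ with $\nu=\|S\|^2\geq1$ and an integer $k\leq n$, one can compute in polynomial time vectors $g_1,\ldots,g_k\in\Q^n$ such that
\begin{enumerate}[(i)]
\item the Gram matrix of the vectors $u_{ab}=S(g_a,g_b,\cdot)$, $a\leq b$, has least eigenvalue at least $\nu-K_2k^2\nu^{3/4}$,
\item $\sum_a\|S(g_a,\cdot,\cdot)\|_{\op}^2\leq K_2k\sqrt\nu$,
\item $\sum_{a,b,c}S(g_a,g_b,g_c)^2\leq K_2k^3\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let the $g_a$ be independent standard Gaussian vectors. Write $S_i=S(e_i,\cdot,\cdot)$, $M_a=S(g_a,\cdot,\cdot)$, and $\tau=\tau(S)$. By Wick's formula,
\[
\E\,u_{ab}^Tu_{a'b'}=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})\nu+\delta_{ab}\delta_{a'b'}\|\tau\|^2.
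\]
Hence the expectation $\Lambda$ of the Gram matrix $\mathsf G$ satisfies $\Lambda\succeq\nu I$, and $\E\|u_{ab}\|^2\leq3\nu$. The same formula gives $\E\,S(g_a,g_b,g_c)^2\leq6\nu+9\|\tau\|^2\leq15\nu$, and
\[
\E\tr M_a^4=\sum_{i,j}\big(2\tr(S_i^2S_j^2)+\tr(S_iS_jS_iS_j)\big)\leq3\tr G_S^2\leq3\nu.
\]

We next bound the variance of an entry $u_{ab}^Tu_{a'b'}$ of $\mathsf G$. Each coordinate $\chi$ of $u_{ab}$ has degree two in Gaussian variables, so $\E\chi^4\leq81(\E\chi^2)^2$ by hypercontractivity. The Cauchy--Schwarz inequality then gives $\E\|u_{ab}\|^4\leq81(3\nu)^2$. The gradient of $u_{ab}^Tu_{a'b'}$ with respect to $(g_1,\ldots,g_k)$ is a sum of four vectors. One has norm $\|M_bu_{a'b'}\|$, and the other three are obtained by permuting the roles of the indices. Since
\[
\E\|M_bu_{a'b'}\|^2\leq(\E\tr M_b^4)^{1/2}(\E\|u_{a'b'}\|^4)^{1/2}=O(\nu^{3/2}),
\]
the Gaussian Poincar\'e inequality shows that the variance is $O(\nu^{3/2})$. It follows that
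\[
\Psi=\frac{\|\mathsf G-\Lambda\|^2}{k^4\lceil\nu^{3/2}\rceil}+\frac{\sum_a\tr M_a^4}{k\nu}+\frac{\sum_{a,b,c}S(g_a,g_b,g_c)^2}{k^3\nu}
\]
has expectation $O(1)$. Any vectors with $\Psi\leq\E\Psi$ satisfy (i)--(iii); for (ii), use $\sum_a\|M_a\|_{\op}^2\leq(k\sum_a\tr M_a^4)^{1/2}$.

We find such vectors by the method of conditional expectations. A nonzero nonnegative univariate polynomial has positive Gaussian mean. Hence the vector of the first eight Gaussian moments lies in the interior of the convex hull of the curve $(t,\ldots,t^8)$. It is therefore a convex combination of points of this curve with $t$ in a fixed finite set $\mathcal T\subset\Q$. Consequently, every univariate polynomial of degree at most $8$ is at most its Gaussian mean at some point of $\mathcal T$. Now $\Psi$ is an explicit rational polynomial of degree at most $8$ in the $kn$ entries of the $g_a$, so its conditional expectations can be computed exactly in polynomial time. We fix the entries one at a time to values in $\mathcal T$, never increasing the conditional expectation.
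\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}.]
By rescaling $V$, we may assume that $\|C\|\leq1$. Let $A$ and $S$ be given by Lemma~\ref{lem:scale}, and let $X$ be the matrix whose columns are the vectors $g_a$ of Lemma~\ref{lem:frame}. By choosing $K_1$ large, we can make $\nu/k^8$ exceed any absolute constant. In particular, we may assume that the Gram matrix of the $u_{ab}$ has least eigenvalue at least $\nu/2$.

For a symmetric $k\times k\times k$ array $Y$ and an index $c$, let $h_c$ be the solution of least norm to
\[
u_{ab}^Th_c=\tfrac13Y_{abc},\qquad a\leq b.
\]
The matrix $H(Y)$ with columns $h_c$ is a rational linear function of $Y$, and $\|H(Y)\|\leq\|Y\|/\sqrt\nu$. Expanding by trilinearity gives
\begin{equation}\label{eq:expand}
S\circ(X+H(Y))=S\circ X+Y+\mathcal N(Y),
\end{equation}
where
\[
\mathcal N(Y)_{abc}=S(g_a,h_b,h_c)+S(h_a,g_b,h_c)+S(h_a,h_b,g_c)+S(h_a,h_b,h_c).
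\]

Let $\omega=(K_2k\sqrt\nu)^{1/2}$. For any $n\times k$ matrices $H,H',H''$, Lemma~\ref{lem:frame}(ii) shows that the array $S(g_a,h_b,h'_c)$ has norm at most $\omega\|H\|\|H'\|$. Since $S$ is balanced, the array $S(h_a,h'_b,h''_c)$ has norm at most $\|H\|\|H'\|\|H''\|$. Let $\beta=2+2\sqrt{K_2k^3\nu}$. On the ball $\|Y\|\leq\beta$, we have $\|H(Y)\|\leq\beta/\sqrt\nu=O(k^{3/2})$. The Lipschitz constant of $\mathcal N$ on this ball is thus at most
\[
\frac1{\sqrt\nu}\Big(6\omega\frac{\beta}{\sqrt\nu}+3\frac{\beta^2}{\nu}\Big)=O\big(k^2\nu^{-1/4}+k^3\nu^{-1/2}\big),
\]
which is at most $\frac14$ if $K_1$ is large enough.

By Lemma~\ref{lem:frame}(iii), $\|C-S\circ X\|\leq\beta/2$. Hence $Y\mapsto C-S\circ X-\mathcal N(Y)$ is a $\frac14$-contraction that maps the ball of radius $\beta$ into the ball of radius $3\beta/4$. Let $Y^*$ be its fixed point. By \eqref{eq:expand}, the matrix $V^*=A(X+H(Y^*))$ satisfies (i).

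For (ii), assume $\eta\leq 1$ and iterate the contraction from $Y=0$, rounding each iterate to a symmetric dyadic array with error at most $\eta/4$. The iterates stay in the ball of radius $\beta$. After $O(\log(\beta/\eta))$ steps, we have $\|Y-Y^*\|\leq\eta/2$. By \eqref{eq:expand}, $V=A(X+H(Y))$ then satisfies $\|T\circ V-C\|\leq\frac54\|Y-Y^*\|\leq\eta$. We take $\kappa$ to be an integer upper bound, of polynomial size, on $\|A\|(\|X\|+\beta)$.
\end{proof}

\subsection{Complexity of computing an approximate critical point in a ball}

We can now state our main result. For a 3-CNF formula $\varphi$, let $|\varphi|\geq 2$ be its number of variables plus its number of clauses.

\begin{theorem}\label{thm:hard}
There are a constant $\delta=\delta(d)>0$ and a polynomial-time algorithm that takes as input a polynomial $f$, a 3-CNF formula $\varphi$, and a rational $R\geq1$. The algorithm may report failure, but only if $|\varphi|>\delta\rho(f)^\delta$. Otherwise, it returns a quadratic $q$, a point $x_0$, and numbers $r,\epsilon>0$, all rational, such that
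\begin{enumerate}[(i)]
\item if $\varphi$ is satisfiable, then $f+q$ has a critical point in $B(x_0,r)$,
\item if $\varphi$ is unsatisfiable, then $f+q$ has no $\epsilon$-approximate critical point in $B(x_0,Rr)$.
\end{enumerate}
In case (i), moreover, $\nabla(f+q)+\zeta$ has a zero in $B(x_0,r)$ for every continuous map $\zeta:B(x_0,r)\to B(0,\epsilon)$.
\end{theorem}

\begin{remark}\label{rem:ball}
Since $R$ is written in binary, the ball in (ii) can be exponentially larger than the ball in (i). It cannot be replaced by $\R^n$. For even $n$, consider
\[
f(x)=\sum_{j=1}^{n/2}\big(x_{2j-1}^3-3x_{2j-1}x_{2j}^2\big),
\]
which has $\rho(f)\geq n/2$ by Remark~\ref{rem:generic}. In complex coordinates, $\nabla f$ is the map $z_j\mapsto3\bar z_j^2$. It has topological degree $(-2)^{n/2}$ and satisfies $\|\nabla f(x)\|\geq3\|x\|^2/\sqrt n$. Hence every $f+q$ has a critical point whose norm is at most exponential in the size of $q$, and so has approximate critical points of polynomial size. Finding one is then a total search problem in NP, which is not NP-hard unless NP $=$ coNP \citep{MP}.
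\end{remark}

Like \citet{AZ} and \citet{AH}, we encode a system of quadratic equations by pairing it with a vector of multipliers. Since our restriction is only approximate, we need a system whose solutions survive perturbation.

Let $\varphi$ have $N$ variables and exactly three literals per clause. Let $k=2|\varphi|$ and write $y=(s,w)\in\R^{k/2}\times\R^{k/2}$. For the $j$-th clause, let $\ell_j(s)$ be the sum of its literals, where the $i$-th variable is read as $s_i$ and its negation as $-s_i$. Define
\[
\psi_i(s)=s_i^2-1\quad(i\leq N),\qquad\psi_{N+j}(s)=s_{N+j}^2-\ell_j(s)-2,\qquad P(y)=w^T\psi(s).
\]
The cubic part of $P$ is $C(y)=\sum_iw_is_i^2$. A direct computation gives
\begin{equation}\label{eq:C}
\|\nabla C(y)\|\leq2\|y\|^2\qquad\text{and}\qquad\|C(y,\cdot,\cdot)\|\geq\|y\|/3.
\end{equation}

\begin{lemma}\label{lem:gadget}
\begin{enumerate}[(i)]
\item If $\varphi$ is satisfiable, then $P$ has a critical point $y^*$ with $\|y^*\|\leq k$ at which the Hessian $\mathcal H$ is invertible and $\|\mathcal H^{-1}\|_{\op}\leq k$.
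\item If $\varphi$ is unsatisfiable, then $\|\nabla P(y)\|>\frac15$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $s_1,\ldots,s_N\in\{-1,1\}$ be a satisfying assignment, so that $\ell_j(s)+2\in\{1,3,5\}$. Set $s_{N+j}=\sqrt{\ell_j(s)+2}$. Then $\psi(s)=0$, and $y^*=(s,0)$ is a critical point of norm at most $\sqrt{5k/2}\leq k$. The Jacobian of $\psi$ at $s$ is $J=J_0-J_1$, where $J_0=\mathrm{diag}(2s)$ and $J_1$ holds the coefficients of the $\ell_j$. The nonzero entries of $J_1$ lie in clause rows and variable columns, so $J^{-1}=J_0^{-1}+J_0^{-1}J_1J_0^{-1}$. Thus $\|J^{-1}\|_{\op}\leq\frac12+\frac34\sqrt{k/2}\leq k$. The Hessian has zero diagonal blocks and off-diagonal blocks $J$ and $J^T$, which proves (i).

For (ii), suppose that $\|\nabla P(y)\|\leq\frac15$. Then $|\psi_i(s)|\leq\frac15$ for all $i$, so each of $s_1,\ldots,s_N$ is within $\frac15$ of its sign. These signs falsify some clause $j$. For this clause, $\ell_j(s)\leq-3+\frac35$, and hence $\psi_{N+j}(s)\geq\frac25$, a contradiction.
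\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}.]
Run Proposition~\ref{prop:alt} with $m=K_1k^8$. In case (b), report failure. In that case $\rho(f)\leq(2K_1k^8)^{K_0}$, which gives $|\varphi|>\delta\rho(f)^\delta$ for a suitable $\delta$. In case (a), we have a point $x_0$ and can apply Theorem~\ref{thm:univ} to $T=T_{f,x_0}$ and $C$.

We first fix the parameters. If $\eta\leq\frac16$, then by \eqref{eq:C} the matrix $V$ of Theorem~\ref{thm:univ} satisfies
\[
\|y\|/6\leq\|(T\circ V)(y,\cdot,\cdot)\|\leq\kappa^2\|T\|\|Vy\|.
\]
So $V$ is injective. After enlarging $\kappa\geq1$, still independently of $\eta$, both $V$ and $V^+=(V^TV)^{-1}V^T$ have operator norm at most $\kappa$. Let $f^{(j)}$ be the homogeneous part of degree $j$ of $f(x_0+\cdot)$, viewed as a symmetric array, so that $f^{(3)}=T$. Put
\[
r_0=\kappa(k+1)+1,\qquad R'=\kappa Rr_0,\qquad\theta=\frac1{8k^2},
\]
and let $b$ be an integer upper bound, of polynomial size, on $2d\kappa(2\kappa R')^d\big(1+\sum_{j\geq3}\|f^{(j)}\|\big)$. Set
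\[
\sigma=\frac\theta{6b},\qquad\mu=\frac{b+1}\sigma,\qquad r=\sigma r_0,\qquad\epsilon=\frac{\theta\sigma^2}{2\kappa}.
\]
Only now do we compute $V$, with accuracy $\eta=\sigma$.

We next define $q$. Let $\Pi=I-VV^+$. Every $x\in\R^n$ can be written uniquely as $x=x_0+\sigma(Vy+z)$ with $z$ in the range of $\Pi$. The coordinates $y=V^+(x-x_0)/\sigma$ and $z=\Pi(x-x_0)/\sigma$ are rational affine functions of $x$. Let
\[
q(x)=-\sum_{j=0}^2f^{(j)}(x-x_0)+\sigma^3\Big(P(y)-C(y)+\frac\mu2\|z\|^2\Big).
\]
This is a quadratic, and it is computed in polynomial time. The polynomial $p=f+q$ equals $\sigma^3\big(P(y)+\frac\mu2\|z\|^2+E(y,z)\big)$, where
\[
E(y,z)=\big[T(Vy)-C(y)\big]+\big[T(Vy+z)-T(Vy)\big]+\sum_{j=4}^d\sigma^{j-3}f^{(j)}(Vy+z).
\]
Taking gradients in $z$ within the range of $\Pi$, we obtain
\begin{equation}\label{eq:grad}
\sigma^{-2}V^T\nabla p(x)=\nabla P(y)+\nabla_yE,\qquad\sigma^{-2}\Pi\nabla p(x)=\mu z+\nabla_zE.
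\end{equation}

Suppose that $\|y\|,\|z\|\leq R'$, which holds throughout $B(x_0,Rr)$. Then $Vy$ and $Vy+z$ have norm at most $2\kappa R'$. By the choice of $b$, we have $\|\nabla_zE\|\leq b$, and the gradients in $y$ of the three terms of $E$ have norms at most $b\sigma$, $b\|z\|$, and $b\sigma$, respectively. Therefore, on $B(x_0,Rr)$,
\begin{equation}\label{eq:err}
\|\nabla_zE\|\leq b,\qquad\text{and}\qquad\|\nabla_yE\|\leq\theta/2\ \text{ whenever }\|z\|\leq\sigma.
\end{equation}

To prove (ii), let $x\in B(x_0,Rr)$ satisfy $\|\nabla p(x)\|\leq\epsilon$. Both left-hand sides in \eqref{eq:grad} then have norm at most $\theta/2$. The second equation and \eqref{eq:err} give $\|z\|\leq(b+1)/\mu=\sigma$. The first then gives $\|\nabla P(y)\|\leq\theta<\frac15$. By Lemma~\ref{lem:gadget}, $\varphi$ is satisfiable.

Finally, we prove the last assertion, which gives (i) when $\zeta=0$. Let $y^*$ and $\mathcal H$ be as in Lemma~\ref{lem:gadget}. Consider the compact convex set of pairs $(v,z)$ with $\|v\|\leq1/(4k)$, $z$ in the range of $\Pi$, and $\|z\|\leq\sigma$. For such a pair, put $y=y^*+v$. The corresponding point $x$ lies in $B(x_0,r)$. Define the continuous map
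\[
(v,z)\mapsto\Big(-\mathcal H^{-1}\big(\nabla C(v)+\nabla_yE+\sigma^{-2}V^T\zeta(x)\big),\ -\tfrac1\mu\big(\nabla_zE+\sigma^{-2}\Pi\zeta(x)\big)\Big).
\]
By \eqref{eq:C} and \eqref{eq:err}, its first component has norm at most $k\big(\frac1{8k^2}+\theta\big)=\frac1{4k}$, and its second has norm at most $(b+1)/\mu=\sigma$. By Brouwer's theorem, it has a fixed point. Since $\nabla P(y^*+v)=\mathcal Hv+\nabla C(v)$, equations \eqref{eq:grad} show that at this point both $V^T$ and $\Pi$ annihilate $\nabla p(x)+\zeta(x)$. Hence $\nabla p(x)+\zeta(x)=0$.
\end{proof}

Theorems~\ref{thm:easy} and~\ref{thm:hard} combine into a classification. Let $\mathcal F=(f_n)$ be any sequence in which $f_n$ is an $n$-variate polynomial of degree at most $d$ that can be written down in time polynomial in $n$. The problem $\textsc{Crit}(\mathcal F)$ takes as input an $n$-variate quadratic $q$, a ball $B(x_0,r)$, and $\epsilon>0$. If $f_n+q$ has a critical point in $B(x_0,r)$, one must return an $\epsilon$-approximate critical point in $B(x_0,2^nr)$. On other inputs, any output is accepted.

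\begin{corollary}\label{cor:dich}
For every such sequence $\mathcal F$, the following hold.
\begin{enumerate}[(i)]
\item If $\rho(f_n)=O(1)$, then $\textsc{Crit}(\mathcal F)$ is solvable in polynomial time. If $\rho(f_n)\leq(\log n)^{O(1)}$, it is solvable in quasi-polynomial time.
\item If $\rho(f_n)\geq(\log n)^{\omega(1)}$, then it is not solvable in quasi-polynomial time unless \textsc{3Sat} is solvable in time $2^{|\varphi|^{o(1)}}$, which would refute the Exponential Time Hypothesis.
\item If $\rho(f_n)\geq n^{\Omega(1)}$, then it is not solvable in polynomial time unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
The same statements hold with $\epsilon$-near critical points in place of $\epsilon$-approximate critical points.
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:easy} with tolerance $\min\{\epsilon,r\}$. For the other parts, given $\varphi$, run Theorem~\ref{thm:hard} on $(f_n,\varphi,2^n)$ for $n=1,2,\ldots$ until it does not fail. This happens with $\log n\leq|\varphi|^{o(1)}$ in case (ii), and with $n\leq|\varphi|^{O(1)}$ in case (iii). Run the assumed algorithm on the resulting instance, and check in exact arithmetic whether its output is an $\epsilon$-approximate critical point in $B(x_0,2^nr)$. The check succeeds if and only if $\varphi$ is satisfiable.

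For near critical points, compute a Lipschitz constant $\lambda\geq1$ for $\nabla(f_n+q)$ on $B(x_0,2^nr+1)$, and call the assumed algorithm with tolerance $\min\{1,\epsilon/\lambda\}$. A correct output then passes the same check.
\end{proof}

\subsubsection*{Discussion around Theorem~\ref{thm:hard}}

By Remark~\ref{rem:generic}, Corollary~\ref{cor:dich}(iii) applies whenever the $f_n$ have degree at least three and leading forms with nonzero discriminant. Choosing the higher-order terms at random, or perturbing them at random, therefore does not remove worst-case hardness over $q$. If the leading forms are also positive definite, then every instance is coercive. Thus the kind of hardness within a ball that \citet[Section~4.2]{AH} establish for a particular family of lower bounded sextics occurs, for polynomial-time algorithms, with almost every such higher-order part.

When $f=T$ is a cubic form, we have $\sr(T)\leq\rho(f)\leq2\sr(T)$, since $T$ is a sum of $\sr(T)$ products of a linear and a quadratic form. Replacing $p(x)$ by $p(x_0+rx)/r^3$ leaves $T$ unchanged, so the ball in Theorem~\ref{thm:hard}(i) may be taken to be the unit ball. This sharpens the observation of \citet{AH} on third-order Newton methods. Computing a critical point of the cubic Taylor model within a trust region is hard for \emph{each} third derivative of large slice rank, as the gradient and Hessian vary.

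Our bounds match only up to a polynomial in the exponent, and we have not tried to optimize $\delta$. In addition, the numbers in our reduction can be exponentially large or small. Unlike the results of \citet{AH} for their particular families, Theorem~\ref{thm:hard} therefore does not rule out pseudo-polynomial-time algorithms.

\subsection{Complexity of computing an approximate critical point anywhere}

Remark~\ref{rem:ball} shows that a quadratic perturbation cannot always remove distant critical points. Our last result shows that a perturbation of quadratic rank at most three always can.

\begin{theorem}\label{thm:noball}
There is a polynomial-time algorithm that, given $f$ and a 3-CNF formula with $|\varphi|\leq\delta\rho(f)^\delta$, returns rational quadratics $q(x)$ and $q'(x,u)$ and a rational $\epsilon'>0$ such that the polynomial
\[
\hat p(x,u)=f(x)+q(x)+u\,q'(x,u)
\]
in $n+1$ variables has the following properties:
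\begin{enumerate}[(i)]
\item if $\varphi$ is satisfiable, then $\hat p$ has a critical point of norm at most $2^{\mathcal L^{O(1)}}$,
\item if $\varphi$ is unsatisfiable, then $\hat p$ has no $\epsilon'$-approximate critical point in $\R^{n+1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\rho(\hat p)\leq\rho(f)+3$, Theorem~\ref{thm:easy} applies to these polynomials as well. The proof of Corollary~\ref{cor:dich} then gives the same classification for the unconstrained problem in which $q$ and $q'$ are the input and one must return an approximate critical point whenever a critical point exists. By the norm bound in (i), the hard satisfiable instances have answers of polynomial size.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noball}.]
Apply Theorem~\ref{thm:hard} with $R=3$, and let $p=f+q$. Set $\gamma=\epsilon/(6r^2)$, $\epsilon'=\gamma r^2$, and $q'=\gamma\big(\frac13u^2+\|x-x_0\|^2-4r^2\big)$. Then
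\[
\partial_u\hat p=\gamma\big(u^2+\|x-x_0\|^2-4r^2\big),\qquad\nabla_x\hat p=\nabla p(x)+2\gamma u(x-x_0).
\]

Suppose that $\varphi$ is satisfiable. On $B(x_0,r)$, let $u(x)=\sqrt{4r^2-\|x-x_0\|^2}$ and $\zeta(x)=2\gamma u(x)(x-x_0)$. The map $\zeta$ is continuous and has norm at most $4\gamma r^2\leq\epsilon$. By Theorem~\ref{thm:hard}, $\nabla p+\zeta$ vanishes at some $x\in B(x_0,r)$. Then $(x,u(x))$ is a critical point of $\hat p$ at distance $2r$ from $(x_0,0)$, which proves (i).

Conversely, let $(x,u)$ be an $\epsilon'$-approximate critical point of $\hat p$. The derivative in $u$ gives $u^2+\|x-x_0\|^2\leq5r^2$. Hence $x\in B(x_0,3r)$ and
\[
\|\nabla p(x)\|\leq\epsilon'+2\gamma|u|\,\|x-x_0\|\leq6\gamma r^2=\epsilon.
\]
By Theorem~\ref{thm:hard}(ii), $\varphi$ is satisfiable. This proves (ii).
\end{proof}

\end{document}
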